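\documentclass[11pt]{article}
\usepackage[small,compact]{titlesec}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\setlist[itemize]{leftmargin=1.5em}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{fullpage}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\calH{\mathcal{H}}
\def\calL{\mathcal{L}}
\def\calO{\mathcal{O}}
\def\calT{\mathcal{T}}
\def\calS{\mathcal{S}}
\def\calV{\mathcal{V}}
\def\calF{\mathcal{F}}
\def\bJ{\mathbf{J}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\bg{\mathbf{g}}
\newcommand{\innerp}[1]{\langle{#1}\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
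\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\begin{document}
\title{\Large Learning interacting particle systems with hidden types\\ from unlabeled data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-14mm}

\begin{abstract}
Particle systems often contain several types of particles that look alike but interact differently. We study the recovery of the proportions and all the potentials of $K$ types from $M$ independent sequences of snapshots of $N$ particles, when neither labels nor types are recorded. We assume that the potentials lie in known finite-dimensional spaces of smooth functions, that the interactions are analytic with decaying forces, that the types are i.i.d.\ and separated by their mean interactions, and that the initial positions are i.i.d.\ with a known Gaussian law. We construct an estimator that uses $2K$ snapshots per sequence and has mean square error $O(N^{2K-2}/M)$. The bound holds for all $N\ge 2K$ and all observation gaps below a threshold independent of $M$ and $N$. When the model class contains an explicit family of well-mixed systems with non-reciprocal interactions, the minimax rate is $\min\{1,N^{2K-2}/M\}$, and it is unchanged if labeled continuous trajectories are observed. In the same setting, detecting a $(K+1)$-th type takes order $N^{2K-1}$ sequences. In contrast, data from finitely many small perturbations of the initial law give mean square error $O(1/M)$, uniformly in $N$.
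\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Cell populations, colloidal suspensions and animal groups are often mixtures. An image of such a system shows where the particles are, but it may show neither which particle is which nor what type each one has. Wei and Lu \cite{WL26} showed how to learn the potentials from unlabeled snapshots when all particles have the same type, and they left systems with several types as an open problem. We solve this problem for parametric models with separated types, and we determine how many samples it requires.

Specifically, let the types $\kappa_1,\dots,\kappa_N\in[K]=\{1,\dots,K\}$ be i.i.d.\ with probabilities $p=(p_a)$, and consider the system in $\R^d$
\begin{equation}\label{eq:model}
dX_t^i=-\nabla V_{\kappa_i}(X_t^i)\,dt-\frac1N\sum_{j\ne i}\nabla\Phi_{\kappa_i\kappa_j}(X_t^i-X_t^j)\,dt+\sigma\,dW_t^i,\qquad i\in[N],\quad t\in[0,T].
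\end{equation}
The initial positions are i.i.d.\ with law $\mu_0$, and the types, initial positions and standard Brownian motions are independent. The interactions need not be reciprocal: $\Phi_{ab}$ may differ from $\Phi_{ba}$. The goal is to estimate $\theta=(p,(V_a),(\Phi_{ab}))$, up to a renaming of the types, from the data
\begin{equation}\label{eq:data}
\mathcal D=\{\mu_{t_\ell}^{N,m}\}_{\ell=0,m=1}^{L,M},\qquad \mu_t^{N,m}=\frac1N\sum_{i=1}^N\delta_{X_t^{i,m}},\qquad t_\ell=\ell\Delta t,\quad T=L\Delta t .
\end{equation}
The $M$ samples are independent. In particular, the types are drawn anew in each sample.

With one type, the weak-form equation for $\mu_t^N$ involves only observable quantities and a martingale. With several types, it involves the empirical distribution of each type, and these are hidden. The types may also have very little effect on the motion. If they share the same equilibrium density, then the force on a particle depends on its type only through density fluctuations of size $N^{-1/2}$.

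Our method does not classify particles. It treats the fluctuations of the first snapshot as random perturbations of $\mu_0$, and it measures the \emph{nonlinear response} of the later snapshots to them. The response of order $n$ contains the $n$-th moment, over the types, of the force exerted on a particle. Moments up to order $2K-1$ determine a mixture of $K$ types, and the response of order $n$ can be measured with variance $O(N^{n-1}/M)$. This gives the rate $N^{2K-2}/M$.

\paragraph{Contributions.} All results use Assumption~\ref{ass:model}: finite-dimensional smooth potentials, analytic interactions with decaying forces, a known initial law, and types separated by their mean interactions. The upper bounds require $\Delta t\le\Delta_0$, where $\Delta_0$ does not depend on $M$ or $N$.
\begin{itemize}
\item We construct an estimator of all the proportions and potentials from $2K$ snapshots per sample. For every $N\ge2K$, its mean square error is $O(N^{2K-2}/M)$ if $\mu_0$ is Gaussian, and $O(N^{2K}/M)$ otherwise. The bound has no time-discretization term and needs no coercivity hypothesis (Theorem~\ref{thm:upper}).
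\item For Gaussian $\mu_0$ and classes containing the well-mixed systems \eqref{eq:balanced}, we prove a matching lower bound, even for labeled continuous trajectories. Thus each hidden type multiplies the worst-case sample size by $N^2$, whereas the loss of labels changes it only by a constant factor. Imposing reciprocity saves at most one factor of $N$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\item In the same setting, order $N^{2K-1}$ samples are necessary and sufficient to test $K$ types against $K+1$ types (Theorem~\ref{thm:count}).
\item With samples from finitely many small perturbations of $\mu_0$, the mean square error is $O(1/M)$ uniformly in $N\geq 2K$ (Theorem~\ref{thm:design}).
\end{itemize}

\subsection{Related work}

\paragraph{Unlabeled data with one type.} The closest work is \cite{WL26}. It builds on the self-test loss of \cite{GLL24} and proves an error bound $O(\Delta t+M^{-1/2})$, or $O(\Delta t^2+M^{-1/2})$ with the trapezoidal rule, for $K=1$ and fixed $N$ under conditions that imply coercivity. Control inputs for that estimator are designed in \cite{WWL26}. Weak-form and variational methods for mean-field equations appear in \cite{MB22,LL22}. These methods use the density of every type that is present.

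\paragraph{Several types with trajectories.} Heterogeneous kernels are learned from trajectories with known types in \cite{LMT21}. Recent likelihood-based and online methods for multi-species diffusions use continuously observed trajectories \cite{NPK26,SKP26}. Latent interaction types are recovered in \cite{LWLM26} from labeled trajectories of a fixed set of agents. To our knowledge, no earlier work gives error bounds or minimax rates for \eqref{eq:model} when both labels and types are hidden.

\paragraph{Mixtures and correlation estimates.} Several of our tools are borrowed. Recovering $K$ atoms from $2K-1$ moments, and matching moments to obtain lower bounds, are standard for finite mixtures \cite{Lin89,HK18,WY20}. Related principles govern weak-signal latent variable models \cite{BNR19,BBE26}. Here the signal is generated by the interacting particles themselves, and the moments must be extracted without following any particle. These moments are weighted homomorphism densities of stars and double stars \cite{Lov12}. Our estimates uniform in $N$ combine the pathwise view of mean-field systems \cite{CDFM20} with discrete derivatives, in the spirit of \cite{Cha08,Due21}. Matching the exact expectation of a discretized statistic is the idea of indirect inference \cite{GMR93}.

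\smallskip
Section~\ref{sec:loss} introduces the loss function, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:conclusion} discusses their limitations. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The response loss}\label{sec:loss}

\subsection{Loss formulation and key properties}

Potentials are identified when they differ by a constant. The \emph{mean interaction} of type $a$ is $\bar\Phi_a=\sum_bp_b\Phi_{ab}$.

\begin{assumption}\label{ass:model}
The numbers $\sigma,T,B,\rho>0$, the spaces $\calH_V,\calH_\Phi$ and the law $\mu_0$ are fixed and known.
\begin{itemize}
\item \textbf{Hypothesis spaces.} $\calH_V$ and $\calH_\Phi$ are finite-dimensional spaces of smooth functions on $\R^d$, equipped with Euclidean norms. Each $V\in\calH_V$ has bounded derivatives of every order at least two. Each $\Phi\in\calH_\Phi$ is even and real analytic, and $|x|\,\partial^\beta\Phi(x)\to0$ as $|x|\to\infty$ whenever $|\beta|\ge1$.
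\item \textbf{Initial law.} $\mu_0$ has a continuous positive density and finite moments of all orders.
\item \textbf{Separated types.} Let $\overline\Theta_K$ be the convex set of $\theta$ such that $p$ is a probability vector and all $V_a\in\calH_V$, $\Phi_{ab}\in\calH_\Phi$ have norm at most $B$. The parameter set is
\[
\Theta_K=\big\{\theta\in\overline\Theta_K:\ p_a\ge\rho\ \text{ for all }a,\quad \|\bar\Phi_a-\bar\Phi_b\|\ge\rho\ \text{ for all }a\ne b\big\}.
\]
\end{itemize}
\end{assumption}

For example, $\calH_\Phi$ may be spanned by symmetrized Gaussian bumps, and $\calH_V$ by Gaussian bumps and quadratic functions. If $\calH_\Phi\neq\{0\}$, almost every $\theta\in\overline\Theta_K$ is separated for some $\rho>0$. We measure errors by
\[
\dist(\theta,\theta')=\min_\tau|\theta-\tau\theta'|,
\]
where $\tau$ runs over the permutations of the types and $|\theta|^2=\sum p_a^2+\sum\|V_a\|^2+\sum\|\Phi_{ab}\|^2$. A function of $\theta$ is \emph{invariant} if these permutations do not change it. An invariant Lipschitz function is Lipschitz for $\dist$ with the same constant.

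\paragraph{Responses.} Let $f\in C_c(\R^d)$ satisfy $\int f\,d\mu_0=0$. Put $\nu=f\mu_0$, and let $\E_\epsilon$ denote expectation when the initial law is $\mu^\epsilon=\mu_0+\epsilon\nu$. For $g\in C_c^\infty(\R^d)$, write $G(t)=\innerp{\mu_t^N,g}$. Define $G_1,G_2$ in the same way from $g_1,g_2\in C_c^\infty(\R^d)$ \emph{with disjoint supports}. The one-point and two-point responses are
\begin{equation}\label{eq:responses}
R_1(\epsilon,t)=\E_\epsilon G(t),\qquad R_2(\epsilon,s,t)=N\Cov_\epsilon\big(G_1(s+t),G_2(s)\big).
\end{equation}
Square brackets denote Taylor coefficients at zero. A \emph{probe} is a choice of the functions above together with one coefficient
\[
J(\theta)=[\epsilon^nt^r]R_1\qquad\text{or}\qquad J(\theta)=[\epsilon^nt^rs^{r'}]R_2 .
\]
Its \emph{lag} is $r+r'$, with $r'=0$ in the first case. Its \emph{cost} is $\max\{n-1,0\}$ in the first case and $n$ in the second. A probe is \emph{admissible} if its lag is at most $2K-1$ and its cost is at most
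\begin{equation}\label{eq:cstar}
c_*=2K-2\quad\text{if $\mu_0$ is Gaussian},\qquad c_*=2K\quad\text{otherwise}.
\end{equation}
By Lemma~\ref{lem:expansion}, the admissible coefficients $J$ are polynomials of bounded degree in $(\theta,1/N)$. We fix a finite list of admissible probes whose polynomials span all the others, and we write $\bJ(\theta)$ for the vector of its coefficients. The list does not depend on $M$, $N$ or $\Delta t$.

\paragraph{Statistics.} The responses can be measured without changing the initial law. Take two independent samples, and mark the second by a prime. Define $U_n$ and $U_n^+$ by
\[
\prod_{i=1}^N\big(1+\epsilon f(X_0^i)\big)=\sum_n\epsilon^nU_n,\qquad
\prod_{i=1}^N\big(1+\epsilon f(X_0^i)\big)\big(1+\epsilon f(X_0'^{\,i})\big)=\sum_n\epsilon^nU_n^+ .
\]
These products are the likelihood ratios of the perturbed initial laws. Hence the statistics
\begin{equation}\label{eq:Y}
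\begin{aligned}
Y(t)&=U_n\big(G(t)-\mathbf 1_{n\ge1}G'(t)\big),\\
Y(s,t)&=\tfrac N2\,U_n^+\big(G_1(s+t)-G_1'(s+t)\big)\big(G_2(s)-G_2'(s)\big)
\end{aligned}
\end{equation}
have expectations $[\epsilon^n]R_1(\epsilon,t)$ and $[\epsilon^n]R_2(\epsilon,s,t)$ under $\mu_0$. Subtracting $G'$ does not change the mean, since $\E U_n=0$ for $n\geq1$.

Let $h$ be a multiple of $\Delta t$, and let $\delta_t,\delta_s$ be forward differences with step $h$. Let $\bar Y$ be the average of $Y$ over $\lfloor M/2\rfloor$ disjoint pairs of samples. For each probe, set
\begin{equation}\label{eq:Jhat}
\widehat J=\frac{\delta_t^r\delta_s^{r'}\bar Y}{r!\,r'!\,h^{r+r'}}\bigg|_{s=t=0},\qquad J^h(\theta)=\E_\theta\widehat J .
\end{equation}
The \emph{response loss} and the estimator are
\begin{equation}\label{eq:loss}
\mathcal E_{\mathcal D}(\theta)=\big|\widehat{\bJ}-\bJ^h(\theta)\big|^2,\qquad \widehat\theta\in\arg\min_{\theta\in\Theta_K}\mathcal E_{\mathcal D}(\theta).
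\end{equation}
A measurable minimizer exists by continuity and compactness. The loss has three useful properties.
\begin{itemize}
\item \emph{No labels or types.} Every statistic is a function of the empirical distributions in \eqref{eq:data}.
\item \emph{No discretization bias.} The data are compared with their exact expectation for the given $h$ and $N$.
\item \emph{Global stability.} For small $h$, the map $\bJ^h$ has a Lipschitz inverse on $\Theta_K$ modulo permutations, uniformly in $N\geq 2K$; see \eqref{eq:hstable}.
\end{itemize}

\subsection{Why the responses determine the types}

Write $F_{ab}=-\nabla\Phi_{ab}$ and $\bar F_a=-\nabla\bar\Phi_a$. For $x,y,\xi\in\R^d$, put $q_a=\xi\cdot\bar F_a(y)$, and consider
\begin{align}
&\sum_ap_a\,q_a^n, && 0\le n\le2K-1,\label{eq:m1}\\
&\sum_{a,b}p_ap_b\,q_a^iq_b^j\ \xi\cdot F_{ab}(y), && 0\le i,j\le K-1,\label{eq:m2}\\
&\sum_ap_a\,q_a^n\ \xi\cdot\nabla V_a(x), && 0\le n\le K-1.\label{eq:m3}
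\end{align}
When the $q_a$ are distinct, \eqref{eq:m1} determines the pairs $(p_a,q_a)$. Then \eqref{eq:m2} and \eqref{eq:m3} are Vandermonde systems for the forces.

The first family describes one particle pushed by $n$ others. The second describes two interacting particles, each pushed by several others. A response is a sum over all interaction patterns, so the main task is to isolate these patterns without raising the cost. We use two observations. First, translating a Gaussian multiplies it by an exponential. This isolates the patterns in which all forces act on the observed particles. Second, $F_{ab}(0)=0$. Placing each pushing particle at the position of one observed particle therefore removes the patterns in which it pushes both.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Algorithm: response matching}\label{sec:alg}

Algorithm~\ref{alg} summarizes the procedure. It subsamples the data so that $h\in[\Delta_0/2,\Delta_0]$, which keeps the finite differences stable as $\Delta t\to0$.

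\begin{algorithm}[ht]
\caption{Response matching}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} The data \eqref{eq:data}, the list of probes, and the threshold $\Delta_0\ge\Delta t$ of Theorem~\ref{thm:upper}.
\STATE \textbf{Subsample:} Set $h=\lfloor\Delta_0/\Delta t\rfloor\Delta t$ and keep the snapshots at times $0,h,\dots,(2K-1)h$.
\STATE \textbf{Assemble:} Pair the samples and compute $\widehat\bJ$ from \eqref{eq:Y}--\eqref{eq:Jhat}.
\STATE \textbf{Output:} A minimizer $\widehat\theta$ of \eqref{eq:loss}.
\end{algorithmic}
\end{algorithm}

For a fixed list, the assembly takes $O(MN)$ operations, because only boundedly many coefficients of each product are needed. The last step is a nonconvex problem whose dimension does not depend on $M$ or $N$. It involves the model expectations $\bJ^h(\theta)$, and we analyze its exact solution.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
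\section{Error bounds and minimax optimality}\label{sec:theory}

The positive constants $c,C,\Delta_0$ below may depend on $d$, $K$, the objects in Assumption~\ref{ass:model} and the probes. They never depend on $M$, $N$ or $\Delta t$.

\begin{theorem}[Error bound]\label{thm:upper}
Under Assumption~{\rm\ref{ass:model}}, there exist $C$ and $\Delta_0$ such that, for all $N\ge2K$, $M\ge2$ and $\Delta t\le\Delta_0$, the output of Algorithm~{\rm\ref{alg}} satisfies
\[
\sup_{\theta\in\Theta_K}\E_\theta\dist(\widehat\theta,\theta)^2\le
\begin{cases}
C\,N^{2K-2}/M&\text{if $\mu_0$ is Gaussian},\\
C\,N^{2K}/M&\text{otherwise}.
\end{cases}
\]
\end{theorem}

The lower bounds come from mixtures that do not segregate. Let $\mu_0$ be Gaussian, let $V_0=-\frac{\sigma^2}2\log\mu_0$, and let $\phi\in\calH_\Phi$ be nonconstant. Given proportions $p_a$ and real numbers $q_a$, called charges, a \emph{well-mixed system} is
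\begin{equation}\label{eq:balanced}
V_a=V_0-q_a\,\phi*\mu_0,\qquad \Phi_{ab}=q_a\phi .
\end{equation}
Its reciprocal counterpart is
\begin{equation}\label{eq:balanced_rec}
V_a=V_0-q_a\,\phi*\mu_0,\qquad \Phi_{ab}=(q_a+q_b)\phi,\qquad \textstyle\sum_ap_aq_a=0 .
\end{equation}
In both cases, the state in which every type has density $\mu_0$ is stationary for the mean-field equations. We call such a system \emph{interior} if it belongs to $\Theta_K$ and satisfies the inequalities involving $B$ and $\rho$ strictly. Interior systems of both kinds exist whenever $V_0,\phi*\mu_0\in\calH_V$, $B$ is large and $\rho$ is small. For $\mu_0=\mathcal N(0,I)$, the condition on the spaces holds if $e^{-|x|^2/2}\in\calH_\Phi$ and $|x|^2,e^{-|x|^2/4}\in\calH_V$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumption~{\rm\ref{ass:model}} hold with $\mu_0$ Gaussian, and let $N\ge2$, $M\ge1$. Let $\widetilde\theta$ be any estimator based on the labeled trajectories $\{X_t^{i,m}:t\in[0,T],\,i\in[N],\,m\in[M]\}$.
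\begin{itemize}
\item[{\rm(a)}] If $\Theta_K$ contains an interior system \eqref{eq:balanced}, then
\[
\sup_{\theta\in\Theta_K}\E_\theta\dist(\widetilde\theta,\theta)^2\ge c\min\{1,N^{2K-2}/M\}.
\]
\item[{\rm(b)}] If $K\ge2$ and $\Theta_K$ contains an interior system \eqref{eq:balanced_rec}, then the supremum over the reciprocal systems in $\Theta_K$ is at least $c\min\{1,N^{2K-3}/M\}$.
\end{itemize}
\end{theorem}

Since $\Theta_K$ is bounded and the snapshots are functions of the trajectories, the two theorems determine the minimax rate.

\begin{corollary}[Minimax rate]\label{cor:minimax}
Under the hypotheses of Theorem~{\rm\ref{thm:lower}(a)}, uniformly in $N\ge2K$, $M\ge2$ and $\Delta t\le\Delta_0$,
\[
\inf_{\widetilde\theta}\sup_{\theta\in\Theta_K}\E_\theta\dist(\widetilde\theta,\theta)^2\ \asymp\ \min\Big\{1,\frac{N^{2K-2}}M\Big\},
\]
both for unlabeled snapshots and for labeled continuous trajectories with hidden types.
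\end{corollary}

The next result concerns the number of types. The null hypothesis needs no separation. The \emph{risk} of a test is the sum of its worst-case error probabilities under the two hypotheses.

\begin{theorem}[Detecting one more type]\label{thm:count}
Let Assumption~{\rm\ref{ass:model}} hold with $\mu_0$ Gaussian, and let $N\ge2K+1$, $M\ge2$. Consider testing $\theta\in\overline\Theta_K$ against $\theta\in\Theta_{K+1}$. There exist $C$ and $\Delta_0$ with the following properties.
\begin{itemize}
\item[{\rm(a)}] If $\Delta t\le\Delta_0$, some test based on $2K+1$ unlabeled snapshots per sample has risk at most $CN^{2K-1}/M$.
\item[{\rm(b)}] If $\Theta_{K+1}$ contains a system \eqref{eq:balanced}, every test based on labeled continuous trajectories has risk at least $1-C(M/N^{2K-1})^{1/2}$.
\end{itemize}
\end{theorem}

For $K=1$, this says that checking homogeneity takes order $N$ samples in the worst case. These costs arise because all samples start from the same law.

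\begin{theorem}[Several initial laws]\label{thm:design}
Let Assumption~{\rm\ref{ass:model}} hold, and let $\epsilon_0>0$ be sufficiently small, independently of $M,N,\Delta t$. For each probe in the list, with function $f$ and order $n$, suppose that $M\ge2$ unlabeled samples are available from each initial law $(1+j\epsilon_0f)\mu_0$, $0\le j\le n$. Then there is an estimator with
\[
\sup_{\theta\in\Theta_K}\E_\theta\dist(\widehat\theta,\theta)^2\le C(\epsilon_0)/M\qquad\text{for all }N\ge2K,\ \Delta t\le\Delta_0 .
\]
\end{theorem}

The proof of Theorem~\ref{thm:upper} has two parts. The algebraic part extracts \eqref{eq:m1}--\eqref{eq:m3} from $\bJ$ and gives a stability estimate, which takes the place of a coercivity condition. The probabilistic part bounds the variance of $\widehat\bJ$ and shows that $\bJ^h-\bJ$ has Lipschitz constant $O(h)$, uniformly in $N$. The discretization error can then be absorbed into the stability estimate. For the lower bounds, we compare the posterior mean of a particle's charge under two charge distributions with matching moments.

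%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass:model}, a system with $K$ hidden types can be learned from sequences of $2K$ closely spaced unlabeled snapshots, without tracking or classifying any particle. In the setting of Corollary~\ref{cor:minimax}, this takes order $N^{2K-2}$ samples, and tracking would not reduce the order. Varying the initial law removes the growth in $N$.

\paragraph{Limitations.} The results are parametric, and the constants and the threshold $\Delta_0$ are not explicit. We give no guarantee for the numerical minimization of the loss and report no experiments. The separation condition excludes distinct types with equal mean interactions, such as types that differ only in $V_a$. The lower bound is a worst-case statement, and systems whose types segregate may be easier. For reciprocal systems, our exponents $2K-3$ and $2K-2$ do not match. We also do not determine the sharp exponent for non-Gaussian initial laws.

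\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the upper bounds}\label{app:upper}

Write $\eta=1/N$ and $\pi_k=\prod_{l=0}^{k-1}(1-l\eta)$. Polynomials in $\theta$ are regarded as functions on the affine space $\sum_ap_a=1$. The forces $F_{ab}$ are odd, so $F_{ab}(0)=0$.

\subsection{Small-time expansion}

Given the types, the generator of \eqref{eq:model} is
\[
\calL=\sum_iA_i+\eta\sum_{i\ne j}D_{ij},\qquad A_i=\frac{\sigma^2}2\Delta_i-\nabla V_{\kappa_i}(x_i)\cdot\nabla_i,\qquad D_{ij}=F_{\kappa_i\kappa_j}(x_i-x_j)\cdot\nabla_i .
\]
It preserves the class of smooth functions with polynomially bounded derivatives, and the process has finite moments of all orders. By iterating Dynkin's formula, the Taylor series at zero of $\E_\epsilon g(X_t^1)$ and $\E_\epsilon[g_1(X^1_{s+t})g_2(X_s^j)]$ are the formal series
\begin{equation}\label{eq:formal}
\E_\epsilon\big[e^{t\calL}g(x_1)\big],\qquad \E_\epsilon\big[e^{s\calL}\big(g_2(x_j)\,e^{t\calL}g_1(x_1)\big)\big].
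\end{equation}
Here the expectation is over the initial positions $x_i$ and the types. For $j=1$ the second series vanishes, because the supports are disjoint. We therefore take $j=2$.

Expand \eqref{eq:formal} into \emph{words} in the letters $A_i$ and $\eta D_{ij}$, each with its Taylor weight. The \emph{roots} are $1$ in the first series and $1,2$ in the second. The graph of a word has as vertices the roots and all indices that occur, and it has one edge $\{i,j\}$ for each letter $D_{ij}$. The letters $A_i$ and $D_{ij}$ annihilate functions that do not depend on $x_i$. Hence every component of the graph of a nonzero word contains a root. Define the formal series
\begin{align*}
u_k(g;\epsilon,t)&=\frac{\eta^{1-k}}{(k-1)!}\,\E_\epsilon\big[\text{sum of the one-root words with vertex set }[k]\big],\\
v_k(\epsilon,s,t)&=\frac{\eta^{1-k}}{(k-2)!}\,\E_\epsilon\big[\text{sum of the connected two-root words with vertex set }[k]\big].
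\end{align*}
A connected graph on $k$ vertices has at least $k-1$ edges. So the coefficients of $u_k$ and $v_k$ are invariant polynomials in $(\theta,\eta)$, and their degree in the time variables is at least $k-1$. Each vertex contributes at most one factor $\epsilon$, and a root contributes none if its test function vanishes near the support of $\nu$. In particular,
\begin{equation}\label{eq:degree}
[\epsilon^jt^r]u_k\ne0\ \Longrightarrow\ j\le k\le r+1,\quad\text{and also } j\le k-1\text{ if $g,\nu$ have disjoint supports}.
\end{equation}

\begin{lemma}[Expansion of the responses]\label{lem:expansion}
As formal series,
\begin{equation}\label{eq:expansion}
R_1=\sum_{k\ge1}\pi_ku_k,\qquad
R_2=\sum_{k\ge2}\pi_kv_k+\sum_{k,l\ge1}\frac{\pi_{k+l}-\pi_k\pi_l}{\eta}\,u_k(g_1;\epsilon,s+t)\,u_l(g_2;\epsilon,s).
\end{equation}
Consequently, each $J$ is an invariant polynomial in $(\theta,\eta)$ whose degree is bounded in terms of its lag.
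\end{lemma}

\begin{proof}
There are $\binom{N-1}{k-1}$ vertex sets of size $k$ containing the root, and $\binom{N-1}{k-1}(k-1)!\,\eta^{k-1}=\pi_k$. This gives $R_1$ by exchangeability.

The series of $\E_\epsilon[G_1(s+t)G_2(s)]$ is $1-\eta$ times the second series in \eqref{eq:formal}. By the same count, its connected words contribute $\eta\sum_k\pi_kv_k$. For disjoint sets $S_1\ni1$ and $S_2\ni2$, let $\calL_1,\calL_2$ be the sums of the letters with all indices in $S_1$, respectively $S_2$. They act on disjoint variables, so
\[
e^{s(\calL_1+\calL_2)}\big(g_2\,e^{t(\calL_1+\calL_2)}g_1\big)=\big(e^{(s+t)\calL_1}g_1\big)\big(e^{s\calL_2}g_2\big).
\]
The identity remains true if every letter is multiplied by its own scalar variable. We may therefore restrict it to words whose components are exactly $S_1$ and $S_2$. The two factors are independent under $\E_\epsilon$. Counting the pairs $(S_1,S_2)$ shows that the disconnected words contribute $\sum_{k,l}\pi_{k+l}u_ku_l$. Subtract the product of the means and multiply by $N$. The quotient in \eqref{eq:expansion} is a polynomial, since its numerator vanishes at $\eta=0$.
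\end{proof}

We use \eqref{eq:expansion} to define $J$ also at $\eta=0$. Next we define three differential operators. In each case we sum the indicated words with their Taylor weights, set $\eta=1$, and average over the types. For one-root words we also set $t=1$.
\begin{itemize}
\item $\calT_n$: the one-root words of length $n$ with vertex set $[n+1]$.
\item $\calS_n$: the connected two-root words of length $n+1$ with vertex set $[n+2]$.
\item $\calV_n$: the one-root words of length $n+1$ with vertex set $[n+1]$ that contain a letter $A_i$, with this letter replaced by its first-order part.
\end{itemize}
By these definitions,
\begin{equation}\label{eq:top}
\begin{aligned}
[t^n]u_{n+1}&=\frac1{n!}\int\calT_ng\,d(\mu^\epsilon)^{\otimes(n+1)},\\
\text{the part of $v_{n+2}$ of degree $n+1$ in $(s,t)$}&=\frac1{n!}\int\calS_n(g_1\otimes g_2)\,d(\mu^\epsilon)^{\otimes(n+2)},\\
[t^{n+1}]u_{n+1}&=\frac1{n!}\int\calV_ng\,d(\mu^\epsilon)^{\otimes(n+1)}+(\text{terms free of }V).
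\end{aligned}
\end{equation}
Let $k\in\{1,2\}$ be the number of roots, $\bx$ their positions, and $\bz=(z_1,\dots,z_n)$ the other positions. Write $\bg=g$ or $g_1\otimes g_2$. Each of the three operators has the form
\begin{equation}\label{eq:operator}
\calT\bg(\bx,\bz)=\sum_{|\beta|\le r}c_\beta(\bx,\bz)\,\partial^\beta\bg(\bx),
\end{equation}
where $r$ is the word length. The $c_\beta$ are smooth, symmetric in $\bz$, and polynomial in $\theta$ of bounded degree. For $\calT_n$ and $\calS_n$ they are unchanged by a common translation of all positions.

Moreover, $c_\beta(\bx,\bz)\to0$ as $|\bz|\to\infty$, locally uniformly in $\bx$. Indeed, all the graphs are trees, and each term contains one bounded factor $\partial^\alpha F$ per edge. Some edge has length comparable to $|\bz|$, so its factor is $o(1/|\bz|)$. There is at most one other factor, which comes from $V$ and is $O(1+|\bz|)$.

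The \emph{symbol} of $\calT$ at $(\bx,\bz,\xi)$ is $\sum_{|\beta|=r}c_\beta(\bx,\bz)\boldsymbol\xi^\beta$, where $\boldsymbol\xi=\xi$ for $k=1$ and $\boldsymbol\xi=(\xi,\xi)$ for $k=2$.

\begin{lemma}[Symbols]\label{lem:symbols}
The polynomials in \eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:m3}, for arbitrary exponents, are linear combinations of symbols of $\calT_n$, $\calS_{i+j}$ and $\calV_n$, respectively.
\end{lemma}

\begin{proof}
In a term of top order, every letter differentiates a test function, so its first index is a root. Hence the symbol of $\calT_n$ is $\sum_ap_a\prod_{l=1}^n\xi\cdot\bar F_a(x-z_l)$. The symbol of $\calV_n$ has the additional factor $-\xi\cdot\nabla V_a(x)$ inside the sum. Taking all $z_l=x-y$ gives \eqref{eq:m1} and \eqref{eq:m3}.

For $\calS_n$, put $t_1=s+t$, $t_2=s$ and $d_{ll'}=\xi\cdot F_{\kappa_l\kappa_{l'}}(x_l-x_{l'})$. A letter $D_{1l}$ can differentiate $g_1$ from either exponential in \eqref{eq:formal}. A letter $D_{2l}$ can differentiate $g_2$ only from the outer one. Thus the symbol is the type average of those monomials of
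\[
\exp\Big(t_1\sum_{l\ne1}d_{1l}+t_2\sum_{l\ne2}d_{2l}\Big)
\]
whose graph is a spanning tree of $[n+2]$. Let $n=i+j$ and $x_1-x_2=y$. Place $i$ of the points $z_l$ at $x_2$ and the other $j$ at $x_1$. Since $F_{ab}(0)=0$, a point at $x_2$ can be joined only to root $1$, and a point at $x_1$ only to root $2$. The remaining edge must join the roots. The symbol is therefore
\[
\sum_{a,b}p_ap_b\,(t_1q_a)^i(-t_2q_b)^j\,\big[t_1\,\xi\cdot F_{ab}(y)-t_2\,\xi\cdot F_{ba}(y)\big].
\]
The coefficient of $t_1^{i+1}t_2^j$ is $(-1)^j$ times \eqref{eq:m2}, and it is a linear combination of values at finitely many $(s,t)$.
\end{proof}

\subsection{Stability of the inverse problem}

The elements of bounded degree in a linear space $\calO$ of polynomials form a finite-dimensional space. Hence $\calO$ is closed under the limits and integrals taken below.

\begin{lemma}[Extraction]\label{lem:extract}
Let $\calO$ be a linear space of polynomials in $\theta$, and let $\calT$ be one of the operators \eqref{eq:operator}. In the hypotheses below, $\nu$ ranges over continuous compactly supported signed densities of mass zero, and $g_1,g_2$ have disjoint supports.
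\begin{itemize}
\item[{\rm(i)}] If $\int\calT\bg\,d\nu^{\otimes(k+n)}\in\calO$ for all $\bg$ and $\nu$, then every $c_\beta(\bx,\bz)$ belongs to $\calO$.
\item[{\rm(ii)}] Let $\mu_0$ be Gaussian, and let $\calT$ be $\calT_n$ or $\calS_n$. Suppose that $\int\calT\bg\,d\mu_0^{\otimes k}(\bx)\,d\nu^{\otimes n}(\bz)\in\calO$ whenever the support of $\nu$ is disjoint from those of the test functions. Then every symbol of $\calT$ belongs to $\calO$, and so does $\int\calT\bg(\bx,\bz)\,d\mu_0^{\otimes k}(\bx)$ for all $\bg$ and $\bz$.
\end{itemize}
\end{lemma}

\begin{proof}
We first remove the constraint on the mass. Given $\nu$ of any mass, add a bump of the opposite mass and translate the bump to infinity. The roots stay in the support of $\bg$, and the $c_\beta$ decay in $\bz$. Thus the integrals converge to those for $\nu$.

Fix pairwise distinct points $(\bx,\bz)$ and disjoint small neighborhoods of them. Take test functions supported in the neighborhoods of the roots.

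(i) Let $\nu=\sum_l\lambda_l\nu_l$, with one probability density $\nu_l$ in each of the $k+n$ neighborhoods. Extract the coefficient of $\prod_l\lambda_l$ and let each $\nu_l$ shrink to its point. By symmetry in $\bz$, this gives $n!\,\calT\bg(\bx,\bz)\in\calO$. Test functions that are locally monomials centered at the roots give $c_\beta(\bx,\bz)\in\calO$. Continuity extends this to all points.

(ii) Use the same argument with only the $n$ densities near $\bz$. Then integrate by parts in $\bx$ and let $\bg$ tend to a point mass. We obtain
\[
\Psi(\bx,\bz):=\sum_\beta(-\partial_\bx)^\beta\big(c_\beta\,\mu_0^{\otimes k}\big)(\bx,\bz)\in\calO,
\]
first at distinct points and then everywhere. Integration against $\bg$ proves the last assertion.

Let $\Sigma$ be the covariance of $\mu_0$. Then $\mu_0(x+\lambda\Sigma\xi)=C_\lambda\,\mu_0(x)e^{-\lambda\xi\cdot x}$, where $C_\lambda>0$ does not depend on $x$. Translate all positions by $\lambda\Sigma\xi$. Since the $c_\beta$ are translation invariant, the new value of $\Psi$ is
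\[
C_\lambda^k\sum_\beta(-\partial_\bx)^\beta\big(c_\beta\,\mu_0^{\otimes k}e^{-\lambda\boldsymbol\xi\cdot\bx}\big)(\bx,\bz).
\]
Divide by $C_\lambda^k\mu_0^{\otimes k}(\bx)e^{-\lambda\boldsymbol\xi\cdot\bx}$, which does not depend on $\theta$. The result is a polynomial in $\lambda$ with values in $\calO$. Its coefficient of $\lambda^r$ is the symbol.
\end{proof}

\begin{lemma}[Inversion of the moments]\label{lem:moments}
Let $\mathbf P$ be a finite family of the polynomials \eqref{eq:m1}--\eqref{eq:m3} that spans all of them. Then
\[
\dist(\theta,\theta')\le C|\mathbf P(\theta)-\mathbf P(\theta')|,\qquad\theta,\theta'\in\Theta_K .
\]
The same holds for the parameters $(p,\Phi)$ alone if only \eqref{eq:m1}--\eqref{eq:m2} are used.
\end{lemma}

\begin{proof}
We prove the first assertion. The second follows by omitting $V$ throughout.

\emph{Injectivity.} Suppose that $\mathbf P(\theta)=\mathbf P(\theta')$. By separation and analyticity, there is a nonempty open set of $(y,\xi)$ on which the $q_a$ are distinct and the $q_a'$ are distinct. On this set, the signed measure $\sum_ap_a\delta_{q_a}-\sum_ap_a'\delta_{q_a'}$ has at most $2K$ atoms, and its moments of orders $0,\dots,2K-1$ vanish. Hence it is zero. The permutation that matches the atoms is locally constant. After renaming the types of $\theta'$, we have $p=p'$ and $q=q'$ on a smaller open set.

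The matrix $(p_aq_a^i)_{0\le i<K,\,a\in[K]}$ is invertible there. So \eqref{eq:m2} and \eqref{eq:m3} give $\xi\cdot F_{ab}(y)=\xi\cdot F_{ab}'(y)$ and $\xi\cdot\nabla V_a(x)=\xi\cdot\nabla V_a'(x)$ on this set, for every $x$. By linearity in $\xi$ and analyticity in $y$, the potentials agree.

\emph{Injectivity of the differential.} Suppose that $D\mathbf P(\theta)\dot\theta=0$. By \eqref{eq:m1},
\[
\sum_a\big(\dot p_a\,Q(q_a)+p_a\dot q_a\,Q'(q_a)\big)=0
\]
for every polynomial $Q$ of degree at most $2K-1$. Hermite interpolation gives $\dot p=0$ and $\dot q=0$ wherever the $q_a$ are distinct. The same invertible matrix then gives $\dot\Phi=0$ and $\dot V=0$.

\emph{Compactness.} If the inequality fails, there are pairs with $\dist(\theta_l,\theta_l')=|\theta_l-\theta_l'|>0$ and $|\mathbf P(\theta_l)-\mathbf P(\theta_l')|=o(|\theta_l-\theta_l'|)$. Pass to convergent subsequences. By injectivity their limits coincide. A limit point of $(\theta_l-\theta'_l)/|\theta_l-\theta'_l|$ is then a unit vector in the kernel of the differential, a contradiction.
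\end{proof}

\begin{proposition}[Stability uniform in $N$]\label{prop:stable}
There is $c_0>0$ such that, for all $N\ge2K$ and $\theta,\theta'\in\Theta_K$,
\[
|\bJ(\theta)-\bJ(\theta')|\ge c_0\dist(\theta,\theta').
\]
\end{proposition}

\begin{proof}
First fix $\eta\in\{0\}\cup\{1/N:N\ge2K\}$. Then $\pi_k>0$ for $k\le2K$. Let $\calO$ be the set of polynomials $P$ such that
\[
|P(\theta)-P(\theta')|\le C_P|\bJ(\theta)-\bJ(\theta')|\qquad\text{on }\Theta_K\times\Theta_K
\]
for some $C_P$. Since $\Theta_K$ is bounded, $\calO$ is an algebra. It contains the constants and all admissible coefficients $J$.

\smallskip\noindent\emph{Step 1: the family \eqref{eq:m1} for Gaussian $\mu_0$.} In Steps 1 and 2, the support of $\nu$ is disjoint from those of the test functions. For $n\le2K-1$, equations \eqref{eq:degree}--\eqref{eq:top} give
\begin{equation}\label{eq:star}
[\epsilon^nt^n]R_1=\frac{\pi_{n+1}}{n!}\int\calT_ng\,d\mu_0\,d\nu^{\otimes n}.
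\end{equation}
This probe is admissible. By Lemmas~\ref{lem:extract}(ii) and~\ref{lem:symbols}, the polynomials \eqref{eq:m1} lie in $\calO$.

We also claim that
\begin{equation}\label{eq:lowterms}
[\epsilon^jt^r]u_k\in\calO\qquad\text{whenever }j\le2K-2\text{ and }r\le j+1 .
\end{equation}
By \eqref{eq:degree}, there are two cases. If $k=r+1$, integrate the last assertion of Lemma~\ref{lem:extract}(ii), for $\calT_r$, against products of $\mu_0$ and $\nu$ in $\bz$. If $k=r=j+1$, use the first case and the admissible coefficient
\[
[\epsilon^jt^{j+1}]R_1=\pi_{j+1}[\epsilon^jt^{j+1}]u_{j+1}+\pi_{j+2}[\epsilon^jt^{j+1}]u_{j+2}.
\]

\noindent\emph{Step 2: the family \eqref{eq:m2} for Gaussian $\mu_0$.} Let $n\le2K-2$. Consider the part of $[\epsilon^n]R_2$ of degree $n+1$ in $(s,t)$, whose coefficients are admissible. In the first sum for $R_2$ in \eqref{eq:expansion}, we need $n\le k-2$ and $k-1\le n+1$. So only $k=n+2$ contributes, and it gives
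\begin{equation}\label{eq:double}
\frac{\pi_{n+2}}{n!}\int\calS_n(g_1\otimes g_2)\,d\mu_0^{\otimes2}\,d\nu^{\otimes n}.
\end{equation}
The second sum contributes products of coefficients $[\epsilon^{j_1}t^{r_1}]u_k$ and $[\epsilon^{j_2}t^{r_2}]u_l$, with $j_1+j_2=n$ and $r_1+r_2=n+1$. A nonzero product has $r_1\ge j_1$ and $r_2\ge j_2$, hence $r_1\le j_1+1$ and $r_2\le j_2+1$. It lies in $\calO$ by \eqref{eq:lowterms}. Therefore \eqref{eq:double} lies in $\calO$ for each $(s,t)$. Lemmas~\ref{lem:extract}(ii) and~\ref{lem:symbols} show that the polynomials \eqref{eq:m2} lie in $\calO$.

\smallskip\noindent\emph{Step 3: both families for non-Gaussian $\mu_0$.} Now $c_*=2K$, and the support of $\nu$ is unrestricted. For $n\le2K-1$,
\[
[\epsilon^{n+1}t^n]R_1=\frac{\pi_{n+1}}{n!}\int\calT_ng\,d\nu^{\otimes(n+1)} .
\]
By Lemma~\ref{lem:extract}(i), all coefficients of $\calT_n$ lie in $\calO$, and so does \eqref{eq:m1}. It follows that $[\epsilon^jt^r]u_k\in\calO$ whenever $r\le2K-1$ and $j\ge r$. Indeed, for $k=r+1$ this is an integral of $\calT_rg$. The only other case is $j=k=r$, where we use $[\epsilon^rt^r]R_1=\pi_r[\epsilon^rt^r]u_r+\pi_{r+1}[\epsilon^rt^r]u_{r+1}$.

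For $n\le2K-2$, consider the part of $[\epsilon^{n+2}]R_2$ of degree $n+1$. Its connected term is $\frac{\pi_{n+2}}{n!}\int\calS_n\bg\,d\nu^{\otimes(n+2)}$. In its product terms, $j_1+j_2=n+2$, $r_1+r_2=n+1$, $j_1\le r_1+1$ and $j_2\le r_2+1$. Hence $j_1\ge r_1$ and $j_2\ge r_2$, so these terms lie in $\calO$. Lemmas~\ref{lem:extract}(i) and~\ref{lem:symbols} give \eqref{eq:m2}.

\smallskip\noindent\emph{Step 4: the external potentials.} In either case, the second part of Lemma~\ref{lem:moments} shows that every invariant polynomial in $(p,\Phi)$ lies in $\calO$. For $n\le K-1$ and unrestricted supports, the coefficient $[\epsilon^{n+1}t^{n+1}]R_1$ is admissible. By \eqref{eq:degree}--\eqref{eq:top}, it equals
\[
\frac{\pi_{n+1}}{n!}\int\calV_ng\,d\nu^{\otimes(n+1)}+\big(\text{an invariant polynomial in }(p,\Phi)\big).
\]
Lemmas~\ref{lem:extract}(i) and~\ref{lem:symbols} show that \eqref{eq:m3} lies in $\calO$. Lemma~\ref{lem:moments} now gives the desired inequality with a constant $c(\eta)>0$.

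\smallskip\noindent\emph{Step 5: uniformity.} The difference between $\bJ$ at $\eta$ and at $0$ is $\eta$ times an invariant polynomial in $(\theta,\eta)$. Its Lipschitz constant on $\overline\Theta_K$ is $O(\eta)$. So the inequality holds with constant $c(0)/2$ for all large $N$, and only finitely many other values of $N$ remain.
\end{proof}

\subsection{Discretization and concentration}

\begin{lemma}[Estimates uniform in $N$]\label{lem:uniform}
Fix a probe with response $R\in\{R_1,R_2\}$, lag $\bar r$ and cost $\bar c$. The following hold on $\overline\Theta_K$, for times in $[0,T]$, with constants independent of $N$.
\begin{itemize}
\item[{\rm(a)}] Every derivative of $R$ in $(\theta,\epsilon)$ is bounded for $|\epsilon|\,\|f\|_\infty\le1$.
\item[{\rm(b)}] If $\bar rh\le T$, then $J^h-J$ is bounded by $Ch$ and has Lipschitz constant at most $Ch$.
\item[{\rm(c)}] The statistic \eqref{eq:Y} satisfies $\E Y^2\le CN^{\bar c}$. For $n=0$, this also holds under the initial laws $\mu^\epsilon$ in {\rm(a)}.
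\end{itemize}
\end{lemma}

\begin{proof}
Write $\|\cdot\|_\gamma$ for the $L^\gamma$ norm, where $2\le\gamma<\infty$ is arbitrary.

\smallskip\noindent\emph{Step 1: a weighted system.} Take $2N$ inputs $\omega_i=(X_0^i,\kappa_i,W^i)$ and weights $w_i\ge0$ with $\sum_iw_i\le1$. For $|\alpha_1|,|\alpha_2|\le\sqrt T$, let $\zeta=\alpha_1$ on $[0,1]$ and $\zeta=\alpha_2$ on $(1,2]$. Solve
\[
dZ_\tau^i=\zeta^2\Big[-\nabla V_{\kappa_i}(Z_\tau^i)+\sum_jw_jF_{\kappa_i\kappa_j}(Z_\tau^i-Z_\tau^j)\Big]d\tau+\sigma\zeta\,dW_\tau^i,\qquad Z_0^i=X_0^i .
\]
Put $\Gamma(w)=\sum_iw_i\,g(Z_\tau^i)$, where $\tau\in\{1,2\}$. If $w_j=0$, then $\Gamma$ does not depend on $\omega_j$. If $w=\eta\mathbf 1_{[N]}$, the first $N$ particles at $\tau=1,2$ have the joint law of \eqref{eq:model} at times $\alpha_1^2$ and $\alpha_1^2+\alpha_2^2$.

The noise is additive, so $Z$ is pathwise smooth in $w$ and $\lambda=(V,\Phi,\alpha_1,\alpha_2)$. We claim that every partial derivative $\partial$ in $(w,\lambda)$ satisfies
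\begin{equation}\label{eq:sens}
\max_i\sup_{\tau\le2}\|\partial Z_\tau^i\|_\gamma+\|\partial\Gamma\|_\gamma\le C .
\end{equation}
The constant depends on $\gamma$, the order of $\partial$, and moment bounds for the individual inputs. It does not depend on $N$ or on which weights are differentiated.

For order zero, this follows from linear growth and Gronwall's inequality. For positive order,
\[
\partial Z_\tau^i=\Xi_\tau^i+\int_0^\tau\zeta^2\Big[-\nabla^2V_{\kappa_i}(Z^i)\,\partial Z^i+\sum_jw_j\nabla F_{\kappa_i\kappa_j}(Z^i-Z^j)(\partial Z^i-\partial Z^j)\Big]d\tau'.
\]
Here $\Xi^i$ is a sum of boundedly many terms. Each is a multiple of a Brownian increment, or a time integral of a product of lower-order derivatives and a factor bounded by $C(1+|Z^i|)$. Interaction terms are either summed against $w_j$ or, if a weight has been differentiated, taken at a single $j$. By induction and the H\"older and Minkowski inequalities, $\|\Xi^i_\tau\|_\gamma\le C$. Gronwall's inequality for $\max_i\|\partial Z^i_\tau\|_\gamma$ proves the first bound. The chain rule gives the second.

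\smallskip\noindent\emph{Step 2: derivatives of the input law.} Each input has the law $\mathbb Q_\chi=\mu^\epsilon\otimes p\otimes\text{Wiener}$, where $\chi=(\epsilon,p)$. Its derivatives of positive order in $\chi$ have mass zero. They are dominated by a constant times $\mu_0\otimes\mathrm{Unif}[K]\otimes\text{Wiener}$.

Let $I\subset[2N]$ omit at most two indices, and let $H(y)$, $y\in[0,1]^I$, be a function of the inputs and $\lambda$. Suppose that $H(y)$ does not depend on $\omega_l$ when $y_l=0$. Suppose also that, for $S\subset I$,
\begin{equation}\label{eq:tame}
\E\Big|\partial_\lambda^\beta\Big(\prod_{l\in S}\partial_{y_l}\Big)H(y)\Big|\le C_{\beta,|S|}\,N^{-|S|}
\end{equation}
whenever each input has either the law $\mathbb Q_\chi$ or the dominating law. We claim that all derivatives of $\E_\chi H(\mathbf 1)$ in $(\chi,\lambda)$ are bounded uniformly in $N$.

By Leibniz's rule, a derivative of $\mathbb Q_\chi^{\otimes2N}$ of fixed order is a sum of signed product measures. For each of them, let $S$ be the set of differentiated factors in $I$. At most $CN^k$ terms have $|S|=k$. In such a term, we may replace $H(\mathbf 1)$ by
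\[
\int_{[0,1]^S}\Big(\prod_{l\in S}\partial_{y_l}\Big)H(y)\,dy_S,\qquad y_l=1\ \text{ for }l\notin S.
\]
Indeed, this integral is an alternating sum over the corners of the cube. Every corner other than $\mathbf 1$ is independent of some $\omega_l$ with $l\in S$, and so integrates to zero. By \eqref{eq:tame}, the term and its $\lambda$-derivatives are $O(N^{-k})$. This proves the claim.

\smallskip\noindent\emph{Step 3: the responses.} For $S\subset[N]$, let $w^S$ assign weight $\eta y_l$ to $l\in([N]\setminus S)\cup(N+S)$ and weight zero to all other $l$. For $R_1$, take $H(y)=\Gamma(w^\emptyset)$ with $\tau=1$. It satisfies \eqref{eq:tame} by \eqref{eq:sens}.

For $R_2$, let $\Gamma_1$ use $g_1$ and $\tau=2$, and let $\Gamma_2$ use $g_2$ and $\tau=1$. At $y=\mathbf 1$, telescoping gives
\[
\Cov\big(\Gamma_1(w^\emptyset),\Gamma_2(w^\emptyset)\big)=\sum_{j=1}^N\E\Big[\Gamma_1(w^\emptyset)\big(\Gamma_2(w^{[j-1]})-\Gamma_2(w^{[j]})\big)\Big].
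\]
Symmetrize the $j$-th term by exchanging $\omega_j$ and $\omega_{N+j}$, as in \cite{Cha08}. This yields $R_2=\frac1{2N}\sum_j\E H_j(\mathbf 1)$, where
\[
H_j(y)=N^2\big(\Gamma_1(w^\emptyset)-\Gamma_1(w^{\{j\}})\big)\big(\Gamma_2(w^{[j-1]})-\Gamma_2(w^{[j]})\big),\qquad y_j=y_{N+j}=1 .
\]
Each difference equals $\eta$ times an average of $(\partial_{w_j}-\partial_{w_{N+j}})\Gamma$ along a segment of allowed weights. Hence \eqref{eq:sens} and H\"older's inequality give \eqref{eq:tame}, with $I=[2N]\setminus\{j,N+j\}$.

By Step 2, the functions $R_1(\epsilon,\alpha_1^2)$ and $R_2(\epsilon,\alpha_1^2,\alpha_2^2)$ have derivatives of all orders in $(\theta,\epsilon,\alpha_1,\alpha_2)$ bounded uniformly in $N$. This proves (a).

These functions are even in $\alpha_1$ and in $\alpha_2$. Taylor's theorem to order $2\bar r+1$ in these variables shows that $[\epsilon^n]R$ equals its Taylor polynomial of degree $\bar r$ in $(s,t)$ plus a remainder. The remainder and its gradient in $\theta$ are $O((s+t)^{\bar r+1})$. The normalized difference in \eqref{eq:Jhat} maps the polynomial exactly to $J$. It maps the remainder to a function that is $O(h)$, together with its gradient. Since $\overline\Theta_K$ is convex, (b) follows.

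\smallskip\noindent\emph{Step 4: moments.} Burkholder's inequality gives $\|\sum_jd_j\|_\gamma^2\le C_\gamma\sum_j\|d_j\|_\gamma^2$ for martingale differences $d_j$. Reveal the inputs one at a time. The martingale differences of $G$ are conditional expectations of $\Gamma(w^\emptyset)-\Gamma(w^{\{j\}})$, so their norms are $O(1/N)$. Thus $\|G-G'\|_\gamma\le CN^{-1/2}$, also under $\mu^\epsilon$.

Under $\mu_0$, the $j$-th martingale difference of $U_n$ is $f(X_0^j)$ times the statistic $U_{n-1}$ of the first $j-1$ points. By induction, $\|U_n\|_\gamma+\|U_n^+\|_\gamma\le CN^{n/2}$. H\"older's inequality in \eqref{eq:Y} proves (c), since in the one-point case with $n=0$ the statistic is bounded.
\end{proof}

\subsection{Proofs of the main upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The map $\bJ^h-\bJ$ is invariant. By Lemma~\ref{lem:uniform}(b), we can choose $\Delta_0\le T/(2K)$ so that its Lipschitz constant is at most $c_0/2$ for $h\le\Delta_0$. Proposition~\ref{prop:stable} then gives
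\begin{equation}\label{eq:hstable}
|\bJ^h(\theta)-\bJ^h(\theta')|\ge\frac{c_0}2\dist(\theta,\theta'),\qquad\theta,\theta'\in\Theta_K,\quad N\ge2K .
\end{equation}
Let $\theta$ be the true parameter. Since $\widehat\theta$ minimizes the loss, $|\bJ^h(\widehat\theta)-\bJ^h(\theta)|\le2|\widehat\bJ-\bJ^h(\theta)|$. The pairs of samples are independent, $h\ge\Delta_0/2$, and all costs are at most $c_*$. By Lemma~\ref{lem:uniform}(c),
\[
\E_\theta\dist(\widehat\theta,\theta)^2\le\frac{16}{c_0^2}\,\E_\theta|\widehat\bJ-\bJ^h(\theta)|^2\le\frac{CN^{c_*}}{\lfloor M/2\rfloor}.
\]
The theorem follows from \eqref{eq:cstar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(a)]
Embed $\overline\Theta_K$ in $\overline\Theta_{K+1}$ by adding a type with proportion zero and zero potentials. Let $\calO$ be the linear span of the integrals in \eqref{eq:star} for $n\le2K$. These do not depend on $\eta$. Choose finitely many such probes whose integrals span $\calO$, and let $\bJ$ now denote their coefficients. Their lags are at most $2K$ and their costs are at most $2K-1$.

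By Lemmas~\ref{lem:extract}(ii) and~\ref{lem:symbols}, $\sum_ap_aq_a^n\in\calO$ for $n\le2K$. Suppose that the chosen integrals agree at some $\theta\in\overline\Theta_K$ and $\theta'\in\Theta_{K+1}$. Choose $(y,\xi)$ such that the $q_a'$ are distinct. The measure $\sum p_a\delta_{q_a}-\sum p_a'\delta_{q_a'}$ is then nonzero, has at most $2K+1$ atoms, and has vanishing moments of orders $0,\dots,2K$. This is impossible.

The factors $\pi_{n+1}$ in \eqref{eq:star} are bounded below for $N\ge2K+1$. By compactness, the sets $\bJ(\overline\Theta_K)$ and $\bJ(\Theta_{K+1})$ are therefore at distance at least some $c_1>0$, uniformly in $N$. Choose $\Delta_0\le T/(2K)$ so that $|\bJ^h-\bJ|\le c_1/4$ for $h\leq\Delta_0$, and choose $h$ as in Algorithm~\ref{alg}. Accept the hypothesis whose image is closer to $\widehat\bJ$. An error requires $|\widehat\bJ-\bJ^h(\theta)|\ge c_1/4$. By Lemma~\ref{lem:uniform}(c) and Chebyshev's inequality, this has probability at most $CN^{2K-1}/M$.
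\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
In the definition of $J^h$, replace $[\epsilon^n]R$ by $\delta_\epsilon^nR|_{\epsilon=0}/(n!\,\epsilon_0^n)$, where $\delta_\epsilon$ is the forward difference with step $\epsilon_0$. By Lemma~\ref{lem:uniform}(a) and $h\ge\Delta_0/2$, this changes $\bJ^h$ by an invariant map with Lipschitz constant $O(\epsilon_0)$. For small $\epsilon_0$, the new map satisfies \eqref{eq:hstable} with $c_0/4$ in place of $c_0/2$.

Each required value of $R$ at $\epsilon=j\epsilon_0$ is the mean of the statistic \eqref{eq:Y} with $n=0$ under that initial law. Its variance is bounded by Lemma~\ref{lem:uniform}(c). Hence the new map has an unbiased estimator with mean square error at most $C(\epsilon_0)/M$. Minimize the corresponding loss and conclude as for Theorem~\ref{thm:upper}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
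\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Information in a well-mixed system}

Fix $\phi$, and describe a system \eqref{eq:balanced} or \eqref{eq:balanced_rec} by its charge distribution $\varpi=\sum_ap_a\delta_{q_a}$. Let $\PP_\varpi$ be the law of one sample of labeled trajectories on $[0,T]$. We write $W_1$ for the Wasserstein distance and $\mathsf H^2(\PP,\PP')=\int(\sqrt{d\PP}-\sqrt{d\PP'})^2$. We use the standard facts that $\mathrm{TV}\le\mathsf H$, that $\mathsf H^2\le\mathrm{KL}$, and that $\mathsf H^2$ is subadditive over products \cite[Section 2.4]{Tsy09}.

\begin{lemma}[Moment matching]\label{lem:info}
Let $\varpi,\varpi'$ be supported in a fixed compact interval and have the same moments of orders $0,\dots,k$. Put $\delta=W_1(\varpi,\varpi')$. Then
\[
\mathsf H^2(\PP_\varpi,\PP_{\varpi'})\le C\delta^2N^{-k}\quad\text{for \eqref{eq:balanced}},\qquad
\mathsf H^2(\PP_\varpi,\PP_{\varpi'})\le C\delta^2N^{1-k}\quad\text{for \eqref{eq:balanced_rec}}.
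\]
\end{lemma}

\begin{proof}
Steps 1--3 concern \eqref{eq:balanced}. Write $q^i=q_{\kappa_i}$. Since $\nabla\phi(0)=0$, the system is
\[
dX_t^i=\big(-\nabla V_0(X_t^i)+q^i\calF_t^i\big)dt+\sigma\,dW_t^i,\qquad \calF_t^i=-\nabla\phi*(\mu_t^N-\mu_0)(X_t^i).
\]
The field $\calF^i$ is bounded and is a function of the observed positions.

\smallskip\noindent\emph{Step 1: the field is small.} We use the coupling of \cite{Szn91}. Let $\bar X^i$ solve the equation with zero charges and the same initial points and noises. These are independent stationary Ornstein--Uhlenbeck processes with marginal law $\mu_0$. Let $\bar\calF^i$ be the field computed from them. Given $\bar X_t^i$, it is an average of $N$ bounded terms, of which the $N-1$ terms with $j\ne i$ are independent and centered. Hence $\|\bar\calF_t^i\|_\gamma\le CN^{-1/2}$.

Put $D(t)=\max_i\|X_t^i-\bar X_t^i\|_\gamma$. Lipschitz continuity gives $\|\calF_t^i\|_\gamma\le C(N^{-1/2}+D(t))$ and $D(t)\le C\int_0^t(N^{-1/2}+D(s))\,ds$. By Gronwall's inequality,
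\begin{equation}\label{eq:field}
\sup_{t\le T}\|\calF_t^i\|_\gamma\le C_\gamma N^{-1/2}\qquad\text{for every }\gamma<\infty .
\end{equation}

\noindent\emph{Step 2: the likelihood.} Define the observable processes
\[
S_t^i=\frac1{\sigma^2}\int_0^t\calF_s^i\cdot\big(dX_s^i+\nabla V_0(X_s^i)\,ds\big),\qquad Q_t^i=\frac1{\sigma^2}\int_0^t|\calF_s^i|^2ds,
\]
and the functions
\[
\Lambda_\varpi(u,v)=\int e^{qu-q^2v/2}\,\varpi(dq),\qquad m_\varpi=\partial_u\log\Lambda_\varpi .
\]
Apply Girsanov's theorem conditionally on the charges, and then average over them. The density of $\PP_\varpi$ with respect to the law with zero charges is $\prod_i\Lambda_\varpi(S_T^i,Q_T^i)$.

Since $\partial_v\Lambda+\frac12\partial_u^2\Lambda=0$ and the $S^i$ are orthogonal, this density is the stochastic exponential of $\sum_i\int m_\varpi(S^i,Q^i)\,dS^i$. The function $m_\varpi$ is bounded. So, in the filtration of the observations, particle $i$ has drift $-\nabla V_0+m_\varpi(S^i,Q^i)\calF^i$, and
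\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP_\varpi\|\PP_{\varpi'})=\frac1{2\sigma^2}\sum_{i=1}^N\int_0^T\E_\varpi\Big[(m_\varpi-m_{\varpi'})^2(S_t^i,Q_t^i)\,|\calF_t^i|^2\Big]dt .
\end{equation}

\noindent\emph{Step 3: cancellation of moments.} The processes $Q^i$ are bounded by a constant, so we consider bounded $v$. Let $\psi(q)=e^{qu-q^2v/2}$. Its $j$-th derivative is $\psi$ times a homogeneous polynomial of degree $j$ in $(u-qv,\sqrt v)$. Thus, on the given interval,
\[
|\psi^{(k+1)}|+|(q\psi)^{(k+1)}|\le C(|u|+\sqrt v)^ke^{C|u|}.
\]
Subtract from $\psi$ and $q\psi$ their Taylor polynomials of degree $k$ at a point of the interval. These polynomials integrate to zero against $\varpi-\varpi'$. The Lipschitz constants of the remainders obey the displayed bound. Since $\Lambda_\varpi\ge ce^{-C|u|}$ and $m_{\varpi'}$ is bounded, we obtain
\begin{equation}\label{eq:filter}
|m_\varpi-m_{\varpi'}|(u,v)\le C\delta\,(|u|+\sqrt v)^ke^{C|u|}.
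\end{equation}

In the original model, $S_t^i=q^iQ_t^i+\sigma^{-1}\int_0^t\calF^i_s\cdot dW^i_s$. By \eqref{eq:field} and the Burkholder--Davis--Gundy inequality, $\big\||S_t^i|+\sqrt{Q_t^i}\big\|_\gamma\le C_\gamma N^{-1/2}$. The exponential moments of $S_t^i$ are bounded because $Q_t^i$ is bounded. Insert \eqref{eq:filter} into \eqref{eq:KL} and use H\"older's inequality. Each of the $N$ summands is at most $C\delta^2N^{-k-1}$. This proves the first bound.

\smallskip\noindent\emph{Step 4: reciprocal interactions.} For \eqref{eq:balanced_rec}, both charge distributions are centered, and particle $i$ has the additional drift $-\frac1N\sum_jq^j\nabla\phi(X^i-X^j)$. Let $\PP^{(j)}$ be the law of the trajectories when the charges are independent, the first $j$ have law $\varpi'$, and the rest have law $\varpi$. When the additional drift is evaluated at $\bar X$, it is an average of bounded terms that are independent and centered given $\bar X$. So Step 1 gives \eqref{eq:field} under every $\PP^{(j)}$.

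To compare $\PP^{(j-1)}$ and $\PP^{(j)}$, reveal all charges other than $q^j$. This can only increase the relative entropy. Given those charges, the drift in $\R^{Nd}$ has the form $\mathbf b+q^j\mathbf F$, where $\mathbf b$ and $\mathbf F$ are known functions of the positions. The $j$-th block of $\mathbf F$ is $\calF^j$, and its $i$-th block is $-\frac1N\nabla\phi(X^i-X^j)$ for $i\ne j$. Hence $|\mathbf F|^2\le|\calF^j|^2+C/N$, so $\mathbf F$ is bounded and satisfies \eqref{eq:field}.

Repeat Steps 2--3 with the reference drift $\mathbf b$ and the single unknown charge $q^j$. After averaging over the revealed charges, formula \eqref{eq:KL} has one summand, with $\mathbf F$ in place of $\calF^i$. Thus $\mathsf H(\PP^{(j-1)},\PP^{(j)})\le C\delta N^{-(k+1)/2}$. The triangle inequality over $j=1,\dots,N$ proves the second bound.
\end{proof}

\subsection{Proofs of the main lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
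Let $\theta_0$ be the interior system. Its charges are distinct, since $\bar\Phi_a=q_a\phi$ in both families. By Hermite interpolation, the map
\[
(p,q)\in\R^{2K}\longmapsto\Big(\sum_ap_aq_a^n\Big)_{n=0}^{2K-1}
\]
has an invertible Jacobian at this point. The inverse function theorem gives a smooth curve $(p(\delta),q(\delta))$, $0\le\delta\le\delta_0$, along which the moments of orders $0,\dots,2K-2$ are constant and the last moment increases by $\delta$. In case (b) the charges remain centered, because $K\ge2$. For small $\delta_0$, the corresponding systems $\theta_\delta$ lie in $\Theta_K$.

Their charge distributions satisfy $W_1(\varpi_0,\varpi_\delta)\le C\delta$. On bounded subsets of either family, the last moment is an invariant Lipschitz function of $\theta$. Hence $\dist(\theta_0,\theta_\delta)\ge c\delta$.

Let $k_*=2K-2$ in case (a) and $k_*=2K-3$ in case (b). By Lemma~\ref{lem:info} with $k=2K-2$, the total variation distance between the two laws of the $M$ samples is at most $C\delta(M/N^{k_*})^{1/2}$. It is at most $1/2$ for $\delta=c'\min\{1,(N^{k_*}/M)^{1/2}\}$ with $c'$ small. Under one of the two parameters, any estimator then has error at least $\dist(\theta_0,\theta_\delta)/2$ with probability at least $1/4$. Its mean square error is at least $c^2\delta^2/16$.
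\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(b)]
Let $\varpi'$ be the charge distribution of the given system in $\Theta_{K+1}$. Gaussian quadrature provides a probability measure $\varpi$ with $K$ atoms, in the convex hull of the support of $\varpi'$, that has the same moments of orders $0,\dots,2K-1$. The potentials \eqref{eq:balanced} are affine in the charge, so the system defined by $\varpi$ belongs to $\overline\Theta_K$. By Lemma~\ref{lem:info} with $k=2K-1$, the two laws of the $M$ samples are within total variation distance $C(M/N^{2K-1})^{1/2}$. The risk of any test is at least one minus this distance.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
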